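\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Paff}{\mathbb{P}}
\newcommand{\tx}{\tilde x}
\newcommand{\tQ}{\widetilde Q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title[Geometric wavelets without tangential corrections]{Geometric Wavelets without Tangential Corrections: Parseval's Identity and Sharp Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Geometric Multi-Resolution Analysis fits a principal plane to every cell in a tree of subsets of a data set. In the version used for compression, a point is not projected directly onto a coarse plane: it is projected onto the planes of its cells one after another, from fine to coarse. Adding up errors over $N$ scales bounds the loss in squared error by a factor $N$. We determine the worst-case loss over all measures with finite variance and all trees. With $d$-dimensional planes the mean squared error is at most $22d+17$ times that of the direct projection, whatever the depth and the ambient dimension, and no factor below $4d+1$ is possible. If every discarded eigenvalue is at most $\sigma^2$, the worst-case root mean square error in a fixed direction is $(\frac1\pi\log N+O(1))\sigma$. The transform also satisfies Parseval's identity and Littlewood--Paley inequalities, and the energy of the wavelets below a cell is equivalent to the least squares error of that cell, with optimal constants $1$ and $d+1$.
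\end{abstract}

\maketitle

\section{Introduction}

We study the error of the fine-to-coarse geometric wavelet transform of Allard, Chen and Maggioni \cite{ACM}, for a general probability distribution in $\R^D$. Their Geometric Multi-Resolution Analysis (GMRA) arranges the data in a tree of nested cells and fits an affine plane to each cell by principal component analysis (PCA). At scale $j$ a point $x$ is approximated by its projection $x_j$ onto the plane of its cell. Passing from $x_j$ to $x_{j+1}$ takes a wavelet term and a tangential correction, and the correction requires all the planes to be stored.

The variant in \cite[Sec.~6.2]{ACM} drops the corrections. It projects $x$ onto the finest plane, projects the result onto the parent plane, and so on, producing points $\tx_j$. The encoding costs and the pruning algorithm of \cite[Sec.~7]{ACM} are based on this variant. Its drawback, pointed out there, is that $\tx_j$ is no longer the point of its plane closest to $x$. We ask \emph{how much accuracy is lost by dropping the tangential corrections}. To our knowledge the question has not been considered. Three lines of work bear on it:
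(a) approximation theory for GMRA;
(b) products of projections and hierarchical low-rank approximation;
(c) triangular truncation of matrices.

{\bf Approximation theory for GMRA}.
The decay of $x-x_j$ on smooth manifolds is proved in \cite[Theorem~2.3]{ACM}. Maggioni, Minsker and Strawn \cite{MMS} give finite-sample bounds for noisy manifolds. Liao and Maggioni \cite{LM} treat adaptive partitions, under hypotheses on the diameters and spectra of the cells and on the quasi-orthogonality of the wavelets. These results concern direct projections. When the errors decay geometrically in $j$, the points $\tx_j$ are easily seen to do as well, up to a constant. Such decay fails in the presence of noise, and for the real data sets of \cite[Sec.~4.2]{ACM} the wavelet coefficients stop decaying after a certain scale.

{\bf Products of projections and hierarchical low-rank approximation}.
The squared displacement caused by $N$ successive orthogonal projections is at most the sum of the squared displacements they cause separately. Inequalities of this type are known as quantum union bounds \cite{Sen,Gao,OV}, and for general projections they are tight \cite[Sec.~3.6]{OV}. In our problem they give a factor $N$, the number of scales. We know of no better estimate in the literature. The guarantees for related multilevel schemes also deteriorate with the depth: linearly for the hierarchically semi-separable approximation of \cite{Amsel}, and exponentially for the hierarchical SVD of \cite{IO}. Those schemes fit each subspace to data that have already been compressed, whereas GMRA fits it to the original data.

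{\bf Triangular truncation}.
Deleting the entries above the diagonal of an $N\times N$ matrix can multiply its operator norm by a factor of order $\log N$ \cite{KP}. The worst factor is asymptotic to $\frac1\pi\log N$ \cite{ACN}. A related logarithmic loss occurs in the Carleson embedding theorem for matrix measures \cite{NPTV}.

We show that for principal planes the errors of different scales largely cancel, with no assumption of smoothness, of a spectral gap, or on the shape of the cells. In mean square the factor $N$ is replaced by one of order $d$, the dimension of the planes, and this order is optimal. In a single direction a dependence on the depth remains: the root mean square error grows like $\frac1\pi\log N$, which we establish up to an additive constant. The starting point is that the fine-to-coarse transform is a martingale transform. This gives Parseval's identity at once, and it reduces the error to the first moment of a signed measure on $[0,1]$ built from the discarded eigenvalues. Operator concavity bounds the Stieltjes transform of that measure on a half-line, and an interpolation formula recovers the moment.

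Sec.~\ref{sec:transform} describes the transform and states the three theorems. Sec.~\ref{sec:examples} constructs the extremal examples. Consequences for pruning, noisy data and matrices are drawn in Sec.~\ref{sec:compression}, and Sec.~\ref{sec:future} lists open questions. The upper bounds are proved in the Appendix.

\section{The fine-to-coarse transform and its error}\label{sec:transform}

Let $\mu$ be a Borel probability measure with finite second moment, carried by a set $\M\subseteq\R^D$. It may be, for instance, the empirical measure of a point cloud. We regard $x$ as a random column vector with law $\mu$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$ are the operator, Frobenius and trace norms.

\subsection{Trees and principal planes}
A \emph{tree} with $N=J+1$ scales is a nested sequence of finite partitions $\{C_{j,k}\}_k$, $0\le j\le J$, of $\M$ into Borel cells of positive measure, with a single cell at scale $0$. Let $\F_j$ be the $\sigma$-algebra generated by the cells at scale $j$, let $\F_{J+1}$ be the Borel $\sigma$-algebra, and let $\E_j=\E[\,\cdot\mid\F_j]$. The local means, covariances and translations are
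\[
c_j=\E_j x,\qquad \Sigma_j=\E_j\big[(x-c_j)(x-c_j)^*\big],\qquad t_{j+1}=c_{j+1}-c_j .
\]
Thus $c_{J+1}=x$ and $\Sigma_{J+1}=0$. The $t_j$ are martingale differences, and
\begin{equation}\label{e:totalvar}
\E_j[t_{j+1}t_{j+1}^*]=\Sigma_j-\E_j\Sigma_{j+1}.
\end{equation}
On each cell at scale $j\le J$ choose a dimension $d_j$, and let $P_j$ be the orthogonal projection onto the span $V_j$ of $d_j$ leading eigenvectors of $\Sigma_j$, with ties broken arbitrarily. The remaining $D-d_j$ eigenvalues are said to be \emph{discarded}. All these objects are $\F_j$-measurable. The direct approximation and its error are
\[
x_j=\Paff_j(x),\qquad \Paff_j(y)=c_j+P_j(y-c_j),\qquad \Err_j=\|x-x_j\|_2 .
\]
On each cell, $c_j+V_j$ minimizes the mean squared distance to $x$ among affine planes of its dimension.

\subsection{Geometric wavelets without tangential corrections}
Following \cite[Sec.~6.2]{ACM}, put $\tx_{J+1}=x$ and
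\[
\tx_j=\Paff_j(\tx_{j+1}),\qquad \tQ_j=\tx_{j+1}-\tx_j=(I-P_j)(\tx_{j+1}-c_j),\qquad 0\le j\le J,
\]
where $\Paff_j$ always belongs to the cell containing $x$. For $j<J$, $\tQ_j$ is the wavelet term of \cite{ACM}, translation included, and $\tQ_J=x-x_J$ is the residual at the finest scale.

The orthogonal decomposition $x-\tx_j=(x-x_j)+P_j(x-\tx_{j+1})$ yields the union bound mentioned in the introduction:
\begin{equation}\label{e:union}
\|x-\tx_0\|_2^2\le\sum_{j=0}^J\Err_j^2 .
\end{equation}
If the dimensions $d_j$ are all equal, the right side is at most $N\Err_0^2$.

We use a different expansion. Let $T_j=P_0P_1\cdots P_j$. Since $\tx_j-c_j=P_j(t_{j+1}+\tx_{j+1}-c_{j+1})$, downward induction gives
\begin{equation}\label{e:mart}
\tx_j-c_j=\sum_{l=j}^J P_j\cdots P_l\,t_{l+1},\qquad
x-\tx_0=\sum_{l=0}^J (I-T_l)\,t_{l+1}.
\end{equation}
The matrix multiplying $t_{l+1}$ is $\F_l$-measurable, so both sums are martingale transforms.

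\subsection{Energy of the wavelets}
The vectors $\tQ_j$ are in general not orthogonal across scales. Their sizes nevertheless behave like those of an orthogonal wavelet expansion.

\begin{thm}\label{t:energy}
\emph{(i)} Let $1<p<\infty$, $x\in L^p(\mu)$ and $\beta_p=\max(p-1,\frac1{p-1})$. For any choice of the dimensions $d_j$,
\[
\beta_p^{-1}\|x-c_0\|_p\le\bigg\|\Big(|\tx_0-c_0|^2+\sum_{j=0}^J|\tQ_j|^2\Big)^{1/2}\bigg\|_p\le\beta_p\|x-c_0\|_p .
\]
In particular $\|x-c_0\|_2^2=\|\tx_0-c_0\|_2^2+\sum_j\|\tQ_j\|_2^2$.

\emph{(ii)} If all the planes have dimension $d$, then for $0\le j\le J$
\[
\Err_j^2\le\sum_{l=j}^J\|\tQ_l\|_2^2\le(d+1)\,\Err_j^2 ,
\]
and both constants are optimal.
\end{thm}

The upper bounds are false for the transform \emph{with} tangential corrections. In Sec.~\ref{s:isotropic} the energy $\sum_j\|x_{j+1}-x_j\|_2^2$ is close to $2J$ while the variance stays bounded.

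\subsection{Approximation in mean square}
Theorem \ref{t:energy} does not bound $x-\tx_j=\sum_{l\ge j}\tQ_l$, because slowly turning planes can move a point a long way while removing almost no energy. For principal planes this effect is limited.

\begin{thm}\label{t:mse}
If all the planes have dimension $d\ge1$, then for $0\le j\le J$
\[
\|x-\tx_j\|_2^2\le(22d+17)\,\Err_j^2 .
\]
If $D=d+1$, the factor may be replaced by $4d+1$. For no $D>d$ does the inequality hold, for all measures and trees, with a factor smaller than $4d+1$.
\end{thm}

For shallow trees, or when $\Err_j$ decays quickly, \eqref{e:union} may be the better estimate. The theorem says that no amount of further refinement can spoil the coarse approximations by more than a factor of order $d$.

\subsection{Approximation in a fixed direction}
For noisy data in high dimension, $\Err_j^2$ is a sum of many small eigenvalues. It is then more informative to compare the error with the largest of them.

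\begin{thm}\label{t:dir}
Let the dimensions $d_j$ be arbitrary, and suppose that in every cell all discarded eigenvalues are at most $\sigma^2$, where $\sigma>0$. Then for every unit vector $v$
\begin{equation}\label{e:dirN}
\|v^*(x-\tx_0)\|_2\le\Big(\frac1\pi\log N+2\Big)\sigma .
\end{equation}
Moreover, with $r=\tr\big(\Sigma_0(\Sigma_0+\sigma^2I)^{-1}\big)\le D$,
\begin{equation}\label{e:dirD}
\|v^*(x-\tx_0)\|_2\le\big(6\log_2(1+r)+42\big)\sigma .
\end{equation}
Conversely, for every $N$ there is an example with $N$ scales, $d_j\equiv N$ and $D=2N$, in which $\|v^*(x-\tx_0)\|_2\ge\frac1\pi(\log N-1)\sigma$ for some unit vector $v$.
\end{thm}

The direct projection has $\|v^*(x-x_0)\|_2\le\sigma$. The factor $\frac1\pi\log N+O(1)$ is therefore a Lebesgue constant for the fine-to-coarse transform. By \eqref{e:dirD} and the same example, its supremum over all depths has order $\log D$. Applied within a cell, the theorem bounds $x-\tx_j$ at any scale.

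The optimality statements of the three theorems are proved in the next section, and the inequalities in the Appendix.

\section{Examples}\label{sec:examples}

\subsection{Data with prescribed covariances}\label{s:realize}
Let $\Sigma_0\succeq\dots\succeq\Sigma_J\succeq\Sigma_{J+1}=0$ be any symmetric matrices. We construct a finitely supported measure and a tree in which every cell at scale $j$ has covariance $\Sigma_j$.

Write $\Sigma_j-\Sigma_{j+1}=\sum_{i\in I_j}y_iy_i^*$, with disjoint finite sets $I_j$ of integers and nonzero vectors $y_i$. Let the $\xi_i$ be independent, with mean zero and values $b_i$ and $-1/b_i$; they have variance one. Put $x=\sum_i\xi_iy_i$. Choose the $b_i>0$ successively, so large that
\[
(b_i+b_i^{-1})|y_i|>\sum_{k<i}(b_k+b_k^{-1})|y_k| .
\]
Then $x$ determines all the $\xi_i$, and we obtain the cells at scale $j$ by fixing $\xi_i$ for $i\in I_0\cup\dots\cup I_{j-1}$. We use the same $P_j$ on all these cells. By \eqref{e:totalvar} and \eqref{e:mart},
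\begin{equation}\label{e:det}
\E\big[(x-\tx_0)(x-\tx_0)^*\big]=\sum_{j=0}^J(I-T_j)(\Sigma_j-\Sigma_{j+1})(I-T_j)^* .
\end{equation}

\begin{remark}
These cells need not have small diameter, but one extra dimension remedies this. Let $\ell_j\in\{1,\dots,m\}$ label the value of $t_j$, let $\varepsilon_j$ be independent random signs, and append to $x$ the coordinate $L\sum_{j=1}^{J+1}(8m)^{-j}\varepsilon_j\ell_j$. Define the cells at scale $j$ by fixing $\varepsilon_i\ell_i$ for $i\le j$. In each cell the new coordinate is uncorrelated with the old ones, so for large $L$ it is the leading principal direction. Raising every $d_j$ by one leaves the errors unchanged, and the cells are now well-separated clusters with geometrically decreasing diameters.
\end{remark}

\subsection{Nearly isotropic data}\label{s:isotropic}
Let $D=d+1$, let $u_0,\dots,u_J$ be unit vectors, and for $\eta>0$ put
\[
\Sigma_j=\big(1+\eta(J+1-j)\big)I-\eta\,u_ju_j^*,\qquad 0\le j\le J.
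\]
This sequence decreases. The principal $d$-planes are unique, with $P_j=I-u_ju_j^*$. As $\eta\to0$, the translations $t_1,\dots,t_J$ tend to $0$ in mean square and the covariance of $t_{J+1}$ tends to $I$. Hence $\Err_0\to1$ and $\|x_{j+1}-x_j\|_2\to\|P_{j+1}-P_j\|_F$ for $j<J$. By \eqref{e:mart} and Parseval's identity,
\[
\sum_{j=0}^J\|\tQ_j\|_2^2\to d+1-\|T_J\|_F^2,\qquad \|x-\tx_0\|_2^2\to\|I-T_J\|_F^2 .
\]
We make three choices of the $u_j$, in terms of the standard basis $e_1,\dots,e_{d+1}$.
\begin{itemize}
\item[(I)] Let $J=d$ and $u_j=e_{j+1}$. Then $T_J=0$, so the constant $d+1$ in Theorem \ref{t:energy} is optimal. The constant $1$ is attained whenever $J=0$.
\item[(II)] Let $u_j$ alternate between $e_1$ and $e_2$. Then $\sum_{j<J}\|x_{j+1}-x_j\|_2^2\to2J$, while the variance of $x$ tends to $d+1$.
\item[(III)] For $i=1,\dots,d$ in turn, let $u_j$ run through the half circle
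\[
\cos(\pi l/L)\,e_{d+1}+\sin(\pi l/L)\,e_i,\qquad l=0,\dots,L .
\]
The product of these $L+1$ projections sends $e_i$ to $-\cos^L(\pi/L)\,e_i$, annihilates $e_{d+1}$, and fixes the other basis vectors. Thus $T_J=-\cos^L(\pi/L)P_0$, and $\|I-T_J\|_F^2\to4d+1$ as $L\to\infty$. Adding zero coordinates gives the lower bound in Theorem \ref{t:mse} for every $D>d$.
\end{itemize}
The mechanism in (III), a vector dragged along by many nearby projections, is that of the quantum Zeno effect \cite{MS}.

\subsection{A connection to the Hilbert transform}
Let $H$ be the $N\times N$ matrix with zero diagonal and entries $H_{li}=\frac1{\pi(l-i)}$ for $l\ne i$. This is the classical example for triangular truncation \cite{KP}, and $\|H\|\le1$ by Hilbert's inequality. Let $\Pi_j$ be the projection of $\R^N$ onto the span of $e_{j+1},\dots,e_N$. Fix $\lambda>\sigma^2>1$ and a diagonal $N\times N$ matrix $\Gamma$ with distinct entries in $(1,\sigma^2]$. In $\R^{2N}$ put
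\[
\Sigma_j=A_j\oplus\Gamma,\qquad A_j=\lambda\Pi_j+H^*\Pi_jH,\qquad 0\le j\le J=N-1 .
\]
The matrix $A_j$ has $N-j$ eigenvalues of size at least $\lambda$, and $j$ of size at most $1$. The principal $N$-plane is therefore spanned by $N-j$ leading eigenvectors of $A_j$ and $j$ of $\Gamma$, and all discarded eigenvalues are at most $\sigma^2$. As $\lambda\to\infty$ we have $A_j/\lambda\to\Pi_j$, so the first blocks of $P_j$ and of $T_j$ tend to $\Pi_j$.

Take $v=N^{-1/2}(1,\dots,1)^*$ in the first block. Since $\Sigma_j-\Sigma_{j+1}\succeq(H^*e_{j+1}e_{j+1}^*H)\oplus0$, formula \eqref{e:det} gives
\begin{align*}
\liminf_{\lambda\to\infty}\|v^*(x-\tx_0)\|_2^2
&\ge\sum_{j=0}^{N-1}\big(e_{j+1}^*H(I-\Pi_j)v\big)^2\\
&=\frac1{\pi^2N}\sum_{j=0}^{N-1}\Big(\sum_{k=1}^j\frac1k\Big)^2
\ge\Big(\frac{\log N!}{\pi N}\Big)^2 .
\end{align*}
The last step uses $\sum_{k\le j}1/k\ge\log(j+1)$ and the Cauchy--Schwarz inequality. Since $\log N!>N(\log N-1)$, taking $\sigma$ close to $1$ and $\lambda$ large proves the lower bound in Theorem \ref{t:dir}.

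\subsection{Planes that are only nearly optimal}\label{s:near}
It matters that the planes are principal. We adapt the zigzag example of \cite[Sec.~3.6]{OV}. Let $\Sigma_j=\mathrm{diag}(1,1/N)$ for all $j\le J$, and replace $P_j$ by the projection onto the line at angle $(-1)^jN^{-1/2}$ from $e_1$. Each line has squared error at most $2/N$, twice the optimum. However $T_J\to e^{-2}e_1e_1^*$ as $N\to\infty$, so $\|x-\tx_0\|_2\to1-e^{-2}$. For such planes \eqref{e:union} has the correct order.

\section{Consequences for representation and compression}\label{sec:compression}

In this section all the planes have dimension $d$.

\subsection{Pruning of the tree}
Let $\Lambda$ be a partition of $\M$ into cells of the tree, of any scales. Let $j(x)$ be the scale of the cell of $\Lambda$ containing $x$, and put $x_\Lambda=x_{j(x)}$ and $\tx_\Lambda=\tx_{j(x)}$. Pruning the tree at $\Lambda$ discards wavelets of total energy $W_\Lambda=\E\sum_{l\ge j(x)}|\tQ_l|^2$. Applying Theorems \ref{t:energy} and \ref{t:mse} in each cell of $\Lambda$ and summing, we get
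\[
\frac{W_\Lambda}{d+1}\le\|x-x_\Lambda\|_2^2\le\|x-\tx_\Lambda\|_2^2\le(22d+17)\|x-x_\Lambda\|_2^2\le(22d+17)\,W_\Lambda .
\]
A single fine-to-coarse encoding can thus be truncated to every subtree with near-optimal error. The bound of $\|x-\tx_\Lambda\|_2^2$ by a multiple of $W_\Lambda$ is the analogue, for this transform, of the quasi-orthogonality hypothesis of \cite{LM}.

\subsection{Dependence on the finest scale}
It is noted in \cite{ACM} that $\tx_j$ changes with $J$. Let $\tx_j'$ be computed from a finer scale $J'>J$. Then $\tx_j-\tx_j'=P_j\cdots P_{J-1}(x_J-\tx_J')$ for $j\le J$. Since $x_J-\tx_J'$ is orthogonal to $x-x_J$, Theorem \ref{t:mse} gives
\[
\|\tx_j-\tx_j'\|_2^2\le(22d+16)\,\Err_J^2 .
\]
On an infinite tree the transform therefore has a limit in $L^2(\mu)$ whenever $\Err_J\to0$, however slowly.

\subsection{Noisy data}
The omitted correction $x_j-\tx_j$ lies in $V_j$. Under the hypothesis of Theorem \ref{t:dir}, summing over an orthonormal basis of $V_j$ in each cell gives
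\[
\|x-\tx_j\|_2^2\le\Err_j^2+d\,\sigma^2\Big(\frac1\pi\log N+2\Big)^2 .
\]
Suppose the residual is spread over many directions, so that $\Err_j^2$ is comparable to $D\sigma^2$. Then the tangential corrections reduce the squared error by a fraction at most $O(d\log^2(2N)/D)$.

\subsection{Comparison with SVD}
Let $A$ have columns $a_1,\dots,a_N$, and let $R_k$ project onto $d$ leading left singular vectors of $[a_1,\dots,a_k]$. Let $\tilde A$ have columns $R_NR_{N-1}\cdots R_k\,a_k$, so that each stored column is projected again whenever the principal subspace changes. Apply Sec.~\ref{s:realize} to $\Sigma_j=\sum_{k\le N-j}a_ka_k^*$. The right side of \eqref{e:det} becomes $(A-\tilde A)(A-\tilde A)^*$. If $A_d$ is the rank-$d$ truncated SVD of $A$, all discarded eigenvalues are at most $\|A-A_d\|^2$. Hence
\[
\|A-\tilde A\|_F^2\le(22d+17)\|A-A_d\|_F^2,\qquad
\|A-\tilde A\|\le\Big(\frac1\pi\log N+2\Big)\|A-A_d\| .
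\]

\section{Future work}\label{sec:future}
Several questions remain open.
\begin{itemize}
\item \textbf{The constant in mean square}. We know the best factor in Theorem \ref{t:mse} exactly only when $D=d+1$. Is it $4d+1$ in every ambient dimension?
\item \textbf{Estimated planes}. Our errors are measured with the same $\mu$ that defines the planes. By Sec.~\ref{s:near}, an extension to new samples, or to planes found by a randomized SVD, must use more than optimality up to a constant factor.
\item \textbf{Small intrinsic dimension}. The example for Theorem \ref{t:dir} has $d=N$. We do not know the exact growth in $N$ when $d$ is fixed.
\end{itemize}

\section{Appendix}

By restricting $\mu$ and the tree to a cell, it suffices to prove the theorems at scale $0$. Sums over $j$ run from $0$ to $J$. We begin with three lemmas.

For a unit vector $v\in\R^D$ put $v_{-1}=v$ and
\[
v_j=P_jv_{j-1}=T_j^*v,\qquad n_j=v_{j-1}-v_j=(I-P_j)v_{j-1}.
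\]
These vectors are $\F_j$-measurable, and $\sum_j|n_j|^2=1-|v_J|^2\le1$. For a sequence of $\F_j$-measurable matrices $G_j$ with $G_{J+1}=0$ we write $\partial G_j=G_j-\E_jG_{j+1}$.

\begin{lem}\label{l:parts}
Suppose that each $G_j$, real or complex, commutes with $P_j$. Then $\sum_j\E\,\partial G_j=G_0$ and
\begin{align}
\sum_j\E\,v^*(\partial G_j)v_j&=v^*G_0v-\sum_j\E\,v^*G_jn_j,\label{e:parts1}\\
\sum_j\E\,v_j^*(\partial G_j)v_j&=v^*G_0v-\sum_j\E\,n_j^*G_jn_j.\label{e:parts2}
\end{align}
If moreover the $G_j$ are real symmetric and every $\partial G_j\succeq0$, then
\begin{equation}\label{e:CS}
0\le\sum_j\E\,v^*G_jn_j\le2\,v^*G_0v .
\end{equation}
\end{lem}

\begin{proof}
Since $v_j$ is $\F_j$-measurable, we may replace $\partial G_j$ by $G_j-G_{j+1}$ under the expectations. The identities then follow by summation by parts. For \eqref{e:parts2} we also use $v_{j-1}^*G_jv_{j-1}=v_j^*G_jv_j+n_j^*G_jn_j$, which holds because $G_j$ commutes with $P_j$.

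If every $\partial G_j\succeq0$, then every $G_j\succeq0$, so the left side of \eqref{e:parts2} is at most $v^*G_0v$. Also $\sum_j\E\,v^*(\partial G_j)v=v^*G_0v$. By the Cauchy--Schwarz inequality the left side of \eqref{e:parts1} has modulus at most $v^*G_0v$, which is \eqref{e:CS}.
\end{proof}

Take $G_j=\Sigma_j$. By \eqref{e:totalvar}, \eqref{e:mart} and the orthogonality of martingale differences,
\begin{align}
\|v^*(\tx_0-c_0)\|_2^2&=v^*\Sigma_0v-\sum_j\E\,n_j^*\Sigma_jn_j,\label{e:kept}\\
\|v^*(x-\tx_0)\|_2^2&=\sum_j\E\,(v-v_j)^*(\partial\Sigma_j)(v-v_j)\nonumber\\
&=2\sum_j\E\,v^*\Sigma_jn_j-\sum_j\E\,n_j^*\Sigma_jn_j.\label{e:lost}
\end{align}

Call a strictly positive martingale $(\tau_j)_{j\le J}$ a \emph{tolerance} if the discarded eigenvalues of $\Sigma_j$ are at most $\tau_j$ on every cell. We set $\tau_{J+1}=\tau_J$. In Theorem \ref{t:dir} the constant $\sigma^2$ is a tolerance. If all the planes have dimension $d$, then
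\begin{equation}\label{e:tol}
\tau_j=\E_j|x-x_0|^2+\epsilon,\qquad \tau_0=\Err_0^2+\epsilon,
\end{equation}
is a tolerance for each $\epsilon>0$. Indeed the discarded eigenvalues add up to $\E_j|x-x_j|^2$, which is at most $\E_j|x-x_0|^2$ by the optimality of the principal plane.

Fix a tolerance. For a function $f$ on $[0,\infty)$ put $G_j[f]=\tau_jf(\Sigma_j/\tau_j)$, and define a finitely supported signed measure $\nu_v$ by
\begin{equation}\label{e:nu}
\int f\,d\nu_v=\frac1{\tau_0}\sum_j\E\,v^*G_j[f]\,n_j .
\end{equation}
The vector $n_j$ lies in $V_j^\perp$, an invariant subspace on which $\Sigma_j/\tau_j$ has spectrum in $[0,1]$. Therefore $\nu_v$ is supported in $[0,1]$. Its total variation satisfies
\begin{equation}\label{e:mass}
\|\nu_v\|\le\frac1{\tau_0}\sum_j\E\,\tau_j|n_j|=\frac1{\tau_0}\E\Big[\tau_J\sum_j|n_j|\Big]\le\sqrt N .
\end{equation}
By \eqref{e:lost},
\begin{equation}\label{e:moment}
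\|v^*(x-\tx_0)\|_2^2\le2\tau_0\int a\,d\nu_v(a).
\end{equation}

We test $\nu_v$ against the functions $g_\zeta(a)=a/(1+\zeta a)$. The first assertion of the next lemma is a form of the classical concavity of the parallel sum \cite{AD}.

\begin{lem}\label{l:res}
If $\zeta>0$, then $\partial G_j[g_\zeta]\succeq0$. If $\zeta\in\mathbb C$, $|\zeta|=1$ and $\zeta\ne-1$, then
\[
|1+\zeta|^3\,\|\partial G_j[g_\zeta]\|_{\tr}\le8\tr\partial G_j[g_1].
\]
\end{lem}

\begin{proof}
Work on one cell at scale $j$. Put $A=\Sigma_j/\tau_j$, $B=\Sigma_{j+1}/\tau_{j+1}$ and $\Delta=A-B$. Since $\tau$ is a martingale, $\widehat\E[\,\cdot\,]=\E_j[\tau_{j+1}\,\cdot\,]/\tau_j$ is an expectation, and $\widehat\E\Delta=\partial\Sigma_j/\tau_j\succeq0$. Let $K_A^\zeta=(I+\zeta A)^{-1}$, and define $K_B^\zeta$ likewise. The resolvent identity gives
\[
g_\zeta(A)-g_\zeta(B)=K_B^\zeta\Delta K_A^\zeta,\qquad K_B^\zeta=K_A^\zeta+\zeta K_A^\zeta\Delta K_B^\zeta .
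\]
Hence
\begin{equation}\label{e:res}
\tau_j^{-1}\partial G_j[g_\zeta]=K_A^\zeta(\widehat\E\Delta)K_A^\zeta+\zeta\,\widehat\E\big[K_A^\zeta\Delta K_B^\zeta\Delta K_A^\zeta\big].
\end{equation}
For $\zeta>0$ both terms are positive semidefinite.

Now let $\zeta=e^{i\theta}$ with $|\theta|<\pi$, and put $\kappa=2/|1+\zeta|=1/\cos(\theta/2)\ge1$. For $a\ge0$,
\[
|1+\zeta a|\ge\operatorname{Re}\big(e^{-i\theta/2}(1+\zeta a)\big)=(1+a)/\kappa .
\]
Thus $Y_A=(I+A)K_A^\zeta$ and $Y_B=(I+B)K_B^\zeta$ have norm at most $\kappa$. The first term of \eqref{e:res} equals $Y_AK_A^1(\widehat\E\Delta)K_A^1Y_A$, so its trace norm is at most $\kappa^2$ times its trace at $\zeta=1$. The bracket in the second term equals $Y_AZY_BZ^*Y_A$, where $Z=K_A^1\Delta(K_B^1)^{1/2}$. Its trace norm is at most $\kappa^3\|Z\|_F^2$, and $\|Z\|_F^2$ is its trace at $\zeta=1$. Adding the two estimates proves the lemma.
\end{proof}

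Since $G_0[g_\zeta]\preceq(\tau_0/\zeta)I$ for $\zeta>0$, Lemma \ref{l:res} and \eqref{e:CS} show that
\begin{equation}\label{e:halfline}
0\le\int\frac{\zeta a}{1+\zeta a}\,d\nu_v(a)\le2\qquad\text{for all }\zeta>0 .
\end{equation}
The moment in \eqref{e:moment} is the derivative of this integral at $\zeta=0$. The next lemma estimates it. The proof is modeled on the derivation of Bernstein's inequality from the interpolation formulas of M.~Riesz and Boas \cite[Ch.~11]{Boas}.

\begin{lem}\label{l:scalar}
Let $\nu$ be a signed measure on $[0,1]$ that satisfies \eqref{e:halfline} and has total variation at most $M$, where $M\ge1$. Then
\[
2\int a\,d\nu(a)\le\Big(\frac2\pi\log M+2\Big)^2 .
\]
\end{lem}

\begin{proof}
With the convention $\hat f(\xi)=\int f(y)e^{-i\xi y}dy$, the Fourier transforms of $\sech y$ and $y/\sinh y$ are $\pi\sech(\pi\xi/2)$ and $\frac{\pi^2}2\sech^2(\pi\xi/2)$. Fix $s>0$ and put $h=\pi/s$. For $a\in(0,1]$ write $a=\sech^2b$, and let
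\[
F_a(y)=\frac{a\cosh y}{1+a\sinh^2y}=\frac{\cosh y}{\cosh(y+b)\cosh(y-b)}=\frac{\sech(y+b)+\sech(y-b)}{2\cosh b}.
\]
Then $|\hat F_a(\xi)|\le2\pi e^{-\pi|\xi|/2}$. By the Poisson summation formula,
\begin{equation}\label{e:poisson}
\Big|\sum_{k\in\Z}(-1)^kF_a(kh)\Big|=\frac1h\Big|\sum_{m\in\Z\text{ odd}}\hat F_a(ms)\Big|\le\frac{2s}{\sinh(\pi s/2)} .
\end{equation}
The same bound is trivial for $F_0=0$. The function $F_a$ is even, $F_a(0)=a$, and for $k\ge1$
\[
F_a(kh)=\omega_k\,\frac{\zeta_ka}{1+\zeta_ka},\qquad \zeta_k=\sinh^2(kh),\qquad\omega_k=\frac{\cosh(kh)}{\sinh^2(kh)} .
\]
Isolate the term $k=0$ in \eqref{e:poisson} and integrate against $\nu$. Using the upper bound in \eqref{e:halfline} for odd $k$ and the lower bound for even $k$, we obtain
\[
\int a\,d\nu\le4\sum_{k\ge1\text{ odd}}\omega_k+\frac{2sM}{\sinh(\pi s/2)} .
\]
Next expand $\omega_k=2\sum_{m\ge1\text{ odd}}me^{-mkh}$, sum over $k$, and apply Poisson summation to $y/\sinh y$:
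\[
\sum_{k\ge1\text{ odd}}\omega_k=\frac1{2h}\sum_{m\in\Z\text{ odd}}\frac{mh}{\sinh(mh)}=\frac{s^2}8\sum_{l\in\Z}(-1)^l\sech^2\Big(\frac{\pi sl}2\Big)\le\frac{s^2}8 .
\]
The inequality holds because the terms alternate in sign and decrease in modulus with $|l|$. Finally choose $s$ so that $\sinh(\pi s/2)=\pi M$. Then $2\int a\,d\nu\le s^2+4s/\pi\le(s+2/\pi)^2$. Since $M\ge1$, we have $s\le\frac2\pi(\log M+\arsinh\pi)$, and $\frac2\pi(1+\arsinh\pi)<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:energy}]
(i) By \eqref{e:mart}, $\tQ_j=\sum_{l\ge j}(I-P_j)P_{j+1}\cdots P_l\,t_{l+1}$, an empty product being $I$. Hence
\[
(\tx_0-c_0,\tQ_0,\dots,\tQ_J)=\sum_{l=0}^JU_l\,t_{l+1},
\]
where $U_ly$ has the components $T_ly$, then $(I-P_j)P_{j+1}\cdots P_l\,y$ for $0\le j\le l$, and then zeros. The map $U_l$ is $\F_l$-measurable, and it is an isometry by Pythagoras' theorem. So the martingales with differences $t_{l+1}$ and $U_lt_{l+1}$ have increments of equal length. Burkholder's theorem \cite{Burk} states that if $f,g$ are Hilbert-space-valued martingales starting at $0$, with $|g_{l+1}-g_l|\le|f_{l+1}-f_l|$ for all $l$, then $\|g_l\|_p\le\beta_p\|f_l\|_p$. Applying it in both directions proves (i).

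(ii) Let $v$ run over orthonormal bases of $V_0$ and $V_0^\perp$. By Parseval's identity and \eqref{e:kept},
\[
\sum_j\|\tQ_j\|_2^2=\sum_v\sum_j\E\,n_j^*\Sigma_jn_j .
\]
If $v\in V_0^\perp$, then $n_0=v$ and $n_j=0$ for $j\ge1$. These vectors contribute $\Err_0^2$ in total. Each of the $d$ vectors in $V_0$ contributes at least $0$ and at most
\[
\sum_j\E\,\tau_j|n_j|^2=\E\Big[\tau_J\sum_j|n_j|^2\Big]\le\tau_0 .
\]
Use the tolerance \eqref{e:tol} and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mse}]
Let $v$ run over an orthonormal basis of $V_0$. Since $x-x_0\in V_0^\perp$ and $x_0-\tx_0\in V_0$,
\begin{equation}\label{e:split}
\|x-\tx_0\|_2^2=\Err_0^2+\sum_v\|v^*(x-\tx_0)\|_2^2 .
\end{equation}
With $\zeta=e^{i\theta}$, the residue theorem gives
\[
\chi(a):=\frac1{2\pi}\int_{-\pi}^{\pi}(1+\zeta)^3g_\zeta(a)\,d\theta=
\begin{cases}a,&0\le a\le1,\\ 3-3a^{-1}+a^{-2},&a>1.\end{cases}
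\]
In particular $0\le\chi\le3$. By Lemma \ref{l:res},
\[
\sum_j\E\,\|\partial G_j[\chi]\|_{\tr}\le8\sum_j\E\tr\partial G_j[g_1]=8\tr G_0[g_1]\le8(d\tau_0+\Err_0^2).
\]
In the last step, an eigenvalue $\lambda$ of $\Sigma_0$ contributes $\tau_0\lambda/(\tau_0+\lambda)\le\min(\tau_0,\lambda)$ to the trace. Now $\chi(a)=a$ on the support of $\nu_v$, and $\|T_j\|\le1$. Thus \eqref{e:nu} and \eqref{e:parts1} give
\begin{align*}
\tau_0\sum_v\int a\,d\nu_v&=\tr\big(P_0G_0[\chi]\big)-\sum_j\E\tr\big(\partial G_j[\chi]\,T_j^*P_0\big)\\
&\le3d\tau_0+8(d\tau_0+\Err_0^2).
\end{align*}
By \eqref{e:moment} and \eqref{e:split}, $\|x-\tx_0\|_2^2\le17\Err_0^2+22d\tau_0$. Use \eqref{e:tol} and let $\epsilon\to0$.

If $D=d+1$, take instead $G_j=\lambda_{\min}(\Sigma_j)I$. The function $\lambda_{\min}$ is concave and monotone, so $\partial G_j\succeq0$ by \eqref{e:totalvar}. Also $G_jn_j=\Sigma_jn_j$ and $G_0=\Err_0^2I$. By \eqref{e:lost} and \eqref{e:CS}, each of the $d$ terms of the sum in \eqref{e:split} is at most $4\Err_0^2$.
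\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dir}]
Use the tolerance $\tau_j=\sigma^2$. By \eqref{e:mass} and \eqref{e:halfline}, Lemma \ref{l:scalar} applies to $\nu_v$ with $M=\sqrt N$. Together with \eqref{e:moment} this proves \eqref{e:dirN}.

For \eqref{e:dirD}, consider $\psi(\zeta)=\int g_\zeta\,d\nu_v$. This is a rational function whose poles are simple and lie in $(-\infty,-1]$, so $(1+\zeta)^3\psi(\zeta)$ is holomorphic near the closed unit disk. For $|\zeta|=1$, $\zeta\ne-1$, Lemma \ref{l:parts} gives
\[
\sigma^2\psi(\zeta)=\sum_j\E\,v^*\big(\partial G_j[g_\zeta]\big)(v-v_j).
\]
We have $|v-v_j|\le2$ and $\tr G_0[g_1]=\sigma^2r$. By Lemma \ref{l:res}, $|(1+\zeta)^3\psi(\zeta)|\le16r$ on the unit circle, and hence in the disk. The function $\varphi(\zeta)=\zeta\psi(\zeta)$ therefore satisfies $|\varphi(\zeta)|\le64r$ for $|\zeta|\le\frac12$.

Let $m=\lceil\log_2(64(1+r))\rceil$, and let $q$ be the Taylor polynomial of $\varphi$ at $0$ of degree $m$. By Cauchy's estimates, $|\varphi-q|\le64r\,2^{-m}\le1$ on $[0,\frac14]$. By \eqref{e:halfline}, $|q-1|\le2$ there. Markov's inequality says that on an interval of length $L$, a polynomial of degree at most $m$ has derivative bounded by $2m^2/L$ times its maximum modulus. Applying it to $q-1$ gives
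\[
\int a\,d\nu_v=\varphi'(0)=q'(0)\le16m^2 .
\]
By \eqref{e:moment}, $\|v^*(x-\tx_0)\|_2\le4\sqrt2\,m\sigma\le(6\log_2(1+r)+42)\sigma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACM} W.~K. Allard, G.~Chen and M.~Maggioni, \emph{Multi-scale geometric methods for data sets II: Geometric Multi-Resolution Analysis}, Appl. Comput. Harmon. Anal. \textbf{32} (2012), 435--462. Section numbers refer to arXiv:1105.4924.

\bibitem{Amsel} N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, C.~Musco and D.~Persson, \emph{Quasi-optimal hierarchically semi-separable matrix approximation}, arXiv:2505.16937.

\bibitem{AD} W.~N. Anderson and R.~J. Duffin, \emph{Series and parallel addition of matrices}, J. Math. Anal. Appl. \textbf{26} (1969), 576--594.

\bibitem{ACN} J.~R. Angelos, C.~C. Cowen and S.~K. Narayan, \emph{Triangular truncation and finding the norm of a Hadamard multiplier}, Linear Algebra Appl. \textbf{170} (1992), 117--135.

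\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{Burk} D.~L. Burkholder, \emph{Sharp inequalities for martingales and stochastic integrals}, Ast\'erisque \textbf{157--158} (1988), 75--94.

\bibitem{Gao} J.~Gao, \emph{Quantum union bounds for sequential projective measurements}, Phys. Rev. A \textbf{92} (2015), 052331.

\bibitem{IO} M.~A. Iwen and B.~W. Ong, \emph{A distributed and incremental SVD algorithm for agglomerative data analysis on large networks}, SIAM J. Matrix Anal. Appl. \textbf{37} (2016), 1699--1718.

\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, \emph{The main triangle projection in matrix spaces and its applications}, Studia Math. \textbf{34} (1970), 43--68.

\bibitem{LM} W.~Liao and M.~Maggioni, \emph{Adaptive geometric multiscale approximations for intrinsically low-dimensional data}, J. Mach. Learn. Res. \textbf{20} (2019), no.~98, 1--63.

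\bibitem{MMS} M.~Maggioni, S.~Minsker and N.~Strawn, \emph{Multiscale dictionary learning: non-asymptotic bounds and robustness}, J. Mach. Learn. Res. \textbf{17} (2016), 1--51.

\bibitem{MS} B.~Misra and E.~C.~G. Sudarshan, \emph{The Zeno's paradox in quantum theory}, J. Math. Phys. \textbf{18} (1977), 756--763.

\bibitem{NPTV} F.~Nazarov, G.~Pisier, S.~Treil and A.~Volberg, \emph{Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts}, J. Reine Angew. Math. \textbf{542} (2002), 147--171.

\bibitem{OV} R.~O'Donnell and R.~Venkateswaran, \emph{The quantum union bound made easy}, arXiv:2103.07827.

\bibitem{Sen} P.~Sen, \emph{Achieving the Han--Kobayashi inner bound for the quantum interference channel}, Proc. IEEE Int. Symp. Inform. Theory (2012), 736--740.

\end{thebibliography}

\end{document}
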